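\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sph}{\mathbb S^{n-1}}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Asymptotics of $(a,b)$-avoiding spherical codes with wide and narrow gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study codes on $\Sph$ whose inner products are at most $s$ and avoid $(a,b)$, when $n\ge3$ is fixed, $s\to1$, and $a,b$ converge to points of $(-1,1)$. We prove that the Levenshtein-type bounds of Boyvalenkov, Cherkashin, Dragnev, and Grabner, whenever their hypotheses hold, are at least $1-o(1)$ times the classical Levenshtein bound. In contrast, if $(b-a)/(1-s)^{1-1/n}\to\infty$, the gap multiplies the maximal cardinality asymptotically by a constant below $1/2$, namely the largest measure of a subset of the sphere avoiding the limit of the gap. The exponent $1-1/n$ is best possible: we construct asymptotically maximal codes avoiding any symmetric interval about $0$ of length $o((1-s)^{1-1/n})$. At other positions our construction requires $b-a=o(1-s)$, but for the optimum of the linear program the threshold is $(1-s)^{1-1/n}$ at every position. We obtain parallel results for Riesz energy.
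\end{abstract}

\maketitle

\section{Introduction}

A spherical $s$-code is a finite subset of $\Sph$ in which distinct points have inner products at most $s$. Its cardinality can be estimated by linear programming (LP)~\cite{DGS}, and Levenshtein's choice of polynomials~\cite{Lev98} gives an explicit upper bound $L(n,s)$ for the maximal cardinality $\A(n,s)$. The quadrature formulas behind this bound also produce universal lower bounds (ULB) for energy~\cite{BDHSS}.

Better bounds can be expected when some inner products are forbidden. Several codes related to the Leech lattice are optimal under such restrictions~\cite{BCD}; see~\cite{GV} for Euclidean packings. Boyvalenkov, Cherkashin, Dragnev, and Grabner~\cite{BCDG} recently gave a general framework for one forbidden interval $(a,b)$, which we call the \emph{gap}. Under positivity and Krein-type hypotheses, they obtained a bound $L^{a,b}(n,s)$ for the maximal cardinality $\A(n,s;a,b)$ of an $(a,b)$-avoiding $s$-code, together with a ULB for energy.

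In this paper, we ask how much a gap is really worth for large codes in a fixed dimension. We consider sequences of parameters with $a<b$ and
\begin{equation}\label{eq:regime}
 n\ge3\ \text{fixed},\qquad s\to1,\qquad a\to a_0,\qquad b\to b_0,
 \qquad J:=[a_0,b_0]\subset(-1,1).
\end{equation}
The main case is that of a shrinking gap, where $J$ is a single point. Let $m_n(J)$ be the supremum of the normalized measures of measurable subsets of $\Sph$ having no inner product in $J$. This constant is less than $1/2$~\cite{BNOV}, and finding $m_n(\{0\})$ is Witsenhausen's problem~\cite{Wit}.

We first bound the Levenshtein-type bounds from below. Whenever the hypotheses of~\cite{BCDG} hold,
\[
 L^{a,b}(n,s)\ge\bigl(1-O(\sqrt{1-s})\bigr)L(n,s)
\]
(Theorem~\ref{thm:lev}), so these bounds gain nothing from the gap to leading order. The maximal cardinality behaves differently. We prove (Theorem~\ref{thm:wide}) that
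\begin{equation}\label{eq:introwide}
 \frac{\A(n,s;a,b)}{\A(n,s)}\longrightarrow m_n(J)
 \qquad\text{if}\qquad \frac{b-a}{(1-s)^{1-1/n}}\longrightarrow\infty .
\end{equation}
This range contains gaps far shorter than the spacing of the Levenshtein nodes, which has order $\sqrt{1-s}$. Throughout it, the bounds of~\cite{BCDG} can be improved by the factor $m_n(J)$, and no further factor can be attributed to the gap.

The exponent in~\eqref{eq:introwide} cannot be increased. By moving the points of a maximal code to directions of integer vectors with odd inner products, we show (Theorem~\ref{thm:narrow}) that
\begin{equation}\label{eq:intronarrow}
 \frac{\A(n,s;a,b)}{\A(n,s)}\longrightarrow 1
 \qquad\text{if}\qquad \frac{\max\{|a|,|b|\}}{(1-s)^{1-1/n}}\longrightarrow0 .
\end{equation}
A second construction gives the same limit at an arbitrary position if $b-a=o(1-s)$. For the full linear program, with polynomials of all degrees, we find the threshold at every position (Theorem~\ref{thm:LP}). A shrinking gap more than halves the optimum in the range~\eqref{eq:introwide}, and changes it by a factor $1-o(1)$ if $b-a=o((1-s)^{1-1/n})$.

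For the energy of $N$ points with the Riesz potential $|x-y|^{-\gamma}$, the corresponding width is $N^{-2/n}$ (Theorem~\ref{thm:energy}). If $(b-a)N^{2/n}\to\infty$, the gap multiplies the leading term of the minimal energy by $m_n(J)^{-\gamma/(n-1)}$ for $\gamma>n-1$, and strictly increases it for $n/2<\gamma<n-1$. For symmetric gaps shrinking to $0$, neither the width $N^{-2/n}$ nor the exponent $n/2$ can be lowered.

Our upper bounds combine two known ideas. One is Falconer's Fourier argument~\cite{Fal}, which shows that subsets of $\R^d$ of dimension greater than $(d+1)/2$ carry measures with continuous distance densities~\cite{MS}; see~\cite{IR} for distance measures of well-distributed sets. The other is the density-point argument used for measurable avoiding sets by Bukh~\cite{Bukh} and by DeCorte and Pikhurko~\cite{DP}. Lattices have served as extremal examples in distance problems since~\cite{Fal}. The closest to ours are those of Iosevich and Senger~\cite{IS1,IS2}, which reach the exponent $(d+1)/2$, for a non-Euclidean norm and for dot products in $\R^d$, by placing too many pairs in a short window. Here the window has to be empty, and the code has to keep the optimal packing density.

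The paper is organized as follows. Section~2 fixes notation and states the known results that we use. In Section~3 we compare the Levenshtein-type bounds with the classical ones. Section~4 constructs a positive definite majorant, which is applied in Section~5 to prove~\eqref{eq:introwide}. Section~6 contains the two constructions. The full linear program is treated in Section~7 and energy in Section~8. Section~9 gives two examples and lists the cases that remain open.

\section{Linear programming setting and known asymptotics}

Put
\[
 d:=n-1,\qquad \theta:=\sqrt{2-2s},\qquad w:=b-a,
\]
so that $s$-codes are the $\theta$-separated subsets of $\Sph$ in the Euclidean distance. Limits are taken as in~\eqref{eq:regime}. We fix a compact interval $I\subset(-1,1)$ containing $J$ in its interior. Implied constants may depend on $n$, $I$, and the Riesz exponent.

\begin{definition}
The gap is \emph{wide} if $w/\theta^{2-2/n}\to\infty$ and \emph{narrow} if $w/\theta^{2-2/n}\to0$. Equivalently, $w^{n/2}\theta^{-d}$ tends to $\infty$ or to $0$, respectively.
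\end{definition}

Let $\sigma$ be the uniform probability measure on $\Sph$, and let $\mu_n$ be the probability measure on $[-1,1]$ with density proportional to $(1-t^2)^{(n-3)/2}$. Its orthogonal polynomials with $P_l(1)=1$ are the Gegenbauer polynomials $P_l$; they satisfy $\int P_l^2\,d\mu_n=1/r_l$, where $r_l=\dim\operatorname{Harm}_l(\R^n)$. The derivative $P_l'$ is $l(l+n-2)/(n-1)$ times the normalized Gegenbauer polynomial of degree $l-1$ in dimension $n+2$. Together with~\cite[Section 7.33]{Sze}, this gives
\begin{gather}
 0\le 1-P_l(t)\le l^2(1-t),\qquad t\in[-1,1],\label{eq:near1}\\
 \frac{d^j}{dt^j}P_l(t)=O_j\bigl((1+l)^{j+1-n/2}\bigr),\qquad t\in I,\ j\ge0.\label{eq:decay}
\end{gather}

Write $\hat f(l):=\int fP_l\,d\mu_n$ and $f_0:=\hat f(0)$. A continuous function $f$ is \emph{positive definite} if $\hat f(l)\ge0$ for all $l$. By~\cite{Sch}, this means that the kernel $f(\ip xy)$ is positive semidefinite, and then $f=\sum_lr_l\hat f(l)P_l$ with absolute and uniform convergence. For every function with such a convergent expansion and every code $C$,
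\begin{equation}\label{eq:moments}
 \sum_{x,y\in C}f(\ip xy)=\sum_{l\ge0}r_l\hat f(l)M_l(C),
 \qquad M_l(C):=\sum_{x,y\in C}P_l(\ip xy)\ge0.
\end{equation}
For a measure $\nu$ on $\Sph$ we put $M_l(\nu):=\iint P_l(\ip xy)\,d\nu(x)\,d\nu(y)$. The convolution
\[
 (f*g)(\ip xy):=\int f(\ip xz)g(\ip zy)\,d\sigma(z)
\]
satisfies $\widehat{f*g}=\hat f\hat g$.

Denote by $\Lambda(n,s;a,b)$ the infimum of $f(1)/f_0$ over positive definite polynomials with $f_0>0$ and $f\le0$ on $[-1,s]\setminus(a,b)$, and by $\Lambda(n,s)$ the same infimum without the gap. Thus $\A(n,s;a,b)\le\Lambda(n,s;a,b)$ and $\A(n,s)\le\Lambda(n,s)\le L(n,s)$. We call a continuous function with these properties \emph{feasible}. Admitting such functions does not change the infima, since one can truncate the expansion and subtract a small constant.

For $\gamma>0$ let $E_\gamma(C):=\sum_{x\ne y\in C}|x-y|^{-\gamma}$. We write $\E_\gamma(n,N)$, $\E_\gamma(n,N;a,b)$, and $\E_\gamma(V,N)$ for its infimum over all $N$-point codes, over the $(a,b)$-avoiding ones, and over those contained in $V$. Similarly, $\A(V,s)$ is the maximal cardinality of an $s$-code contained in $V$.

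\begin{theorem}[see~\cite{BHS07,HS,KS} and the monograph~\cite{BHS19}]\label{thm:known}
Let $V\subset\Sph$ be compact with $\sigma(V)>0$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em]
\item As $s\to1$, we have $\theta^d\A(V,s)\to c_n\sigma(V)$. Here $c_n$ is $2^d$ times the area of $\Sph$ times the optimal center density of sphere packings in $\R^d$.
\item If $\gamma>d$, then $\E_\gamma(V,N)/N^{1+\gamma/d}\to c_{n,\gamma}\,\sigma(V)^{-\gamma/d}$ with $0<c_{n,\gamma}<\infty$. The minimizers on $\Sph$ are $cN^{-1/d}$-separated for some $c>0$.
\item If $0<\gamma<d$, then $\sigma$ is the unique probability measure minimizing $\iint|x-y|^{-\gamma}\,d\nu\,d\nu$. If $W_\gamma$ is the minimum, then $\E_\gamma(n,N)/N^2\to W_\gamma$.
\end{enumerate}
\end{theorem}

\section{A lower bound on the Levenshtein-type bounds}

Let $Q_j:=\sum_{l\le j}r_lP_l$, so that $\int Q_j\,p\,d\mu_n=p(1)$ whenever $\deg p\le j$. Put
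\[
 D_j:=Q_j(1)=\binom{n+j-1}{n-1}+\binom{n+j-2}{n-1},
\]
and let $z_1<z_2<\cdots$ be the largest zeros of $Q_1,Q_2,\ldots$. We recall from~\cite[Section 5]{Lev98} (see also~\cite{BDHSS}) that $L(n,s)$ increases with $s$ and $L(n,z_j)=D_j$. Moreover, for $s>z_j$ there is a quadrature formula for $\mu_n$, exact through degree $2j$, with nonnegative weights, nodes in $[-1,s]\cup\{1\}$, and weight $1/L(n,s)$ at $1$.

The bound $L^{a,b}(n,s)$ of~\cite[Theorems 6.5 and 6.11]{BCDG} comes from a polynomial of degree $2k+3$ or $2k+4$. In the notation of that paper, set
\[
 \Omega(t):=(t-a)(t-b)(t-s)A_k(t)\quad\text{or}\quad
 \Omega(t):=(1+t)(t-a)(t-b)(t-s)B_k(t),
\]
respectively, so that $\deg\Omega\le k+4$. We use only two consequences of the hypotheses made there.
\begin{enumerate}[label=\textup{(H\arabic*)},leftmargin=3em]
\item There is a quadrature formula for $\mu_n$, exact through degree $k+\deg\Omega$, whose nodes are $1$ and the zeros of $\Omega$. Its weights are nonnegative, and the weight at $1$ is $1/L^{a,b}(n,s)$.
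\item The polynomial $\Omega$ is positive definite. This is the case $i=0$ of the $(a,b)$-Krein condition.
\end{enumerate}

\begin{theorem}\label{thm:lev}
If \textup{(H1)} and \textup{(H2)} hold, then $(k+4)^2(1-s)>1$ and
\[
 L^{a,b}(n,s)\ge\frac{D_k}{D_{k+4}}\,L(n,s)\ge\bigl(1-O(\sqrt{1-s})\bigr)L(n,s).
\]
\end{theorem}

\begin{proof}
Scale $\Omega$ so that $\Omega(1)=L^{a,b}(n,s)$. Applying (H1) to $\Omega P_l$ gives $\hat\Omega(l)=1$ for $l\le k$. By (H2),
\[
 \Omega=Q_k+\sum_{l=k+1}^{k+4}\omega_lP_l,\qquad \omega_l\ge0,
 \qquad L^{a,b}(n,s)=D_k+\omega,\qquad \omega:=\sum_l\omega_l.
\]
Since $\Omega(s)=0$, we have $P_l(s)<0$ for some $l\le k+4$, and~\eqref{eq:near1} gives $(k+4)^2(1-s)>1$. As $D_j$ is a polynomial in $j$, it follows that $D_k/D_{k+4}\ge1-O(\sqrt{1-s})$.

If $s\le z_{k+4}$, then $L(n,s)\le D_{k+4}$ and we are done. Let $s>z_{k+4}$, so that $Q_l(s)>0$ for $l\le k+4$. By the Christoffel--Darboux formula, $P_l(s)-P_{l+1}(s)$ is a positive multiple of $(1-s)Q_l(s)$. Hence $P_0(s)>\cdots>P_{k+4}(s)=:-p$. From $0=\Omega(s)\ge Q_k(s)-\omega p$ we obtain $p>0$ and $\omega\ge Q_k(s)/p$.

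Put $j:=k+3$. The polynomial $\widetilde\Omega:=Q_j+p^{-1}Q_j(s)P_{j+1}$ vanishes at $s$. Thus $g(t):=\widetilde\Omega(t)^2/(t-s)$ is a polynomial of degree $2k+7$ which is nonpositive on $[-1,s]$. Since $\widetilde\Omega(t)/(t-s)$ has degree $j$, the reproducing property of $Q_j$ gives $g_0=\widetilde\Omega(1)/(1-s)$. Levenshtein's quadrature gives $g_0\le g(1)/L(n,s)$, whence
\[
 L(n,s)\le\widetilde\Omega(1)=D_j\Bigl(1+\frac{Q_j(s)}{pD_j}\Bigr)
 \le D_j\Bigl(1+\frac{Q_k(s)}{pD_k}\Bigr)\le\frac{D_j}{D_k}(D_k+\omega).
\]
The middle inequality holds because $Q_l(s)/D_l$ is the running mean, with weights $r_i$, of the decreasing sequence $P_i(s)$. Since $D_j\le D_{k+4}$, the proof is complete.
\end{proof}

The ULB of~\cite[Theorems 7.10 and 7.11]{BCDG} for a potential $h$ is $N^2\int_{[-1,1)}h\,d\lambda$, where $\lambda$ is the quadrature in (H1) regarded as a probability measure. Its hypotheses imply (H1) and (H2), and that all nodes other than $1$ lie in $[-1,s]$.

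\begin{corollary}\label{cor:ULB}
Let $0<\gamma<d$ and $h(t)=(2-2t)^{-\gamma/2}$. Along any sequence of parameters satisfying these hypotheses with $k\to\infty$, the ULB equals $(W_\gamma+o(1))N^2$.
\end{corollary}

\begin{proof}
By exactness, $\lambda\to\mu_n$ weakly. For $1\le j\le k$, we have $Q_j\ge D_j/2$ on $[1-1/(2j^2),1]$ by~\eqref{eq:near1}. Integrating $Q_j^2$ shows that this interval has $\lambda$-measure at most $4/D_j=O(j^{-d})$. All nodes $t\ne1$ satisfy $1-t>(k+4)^{-2}$. By dyadic summation, the nodes with $0<1-t\le1/(2j^2)$ contribute $O(j^{\gamma-d})$ to the integral, uniformly in $k$. Therefore the integral tends to $\int h\,d\mu_n=W_\gamma$.
\end{proof}

\section{Bumps and their positive definite majorants}

\begin{definition}
A \emph{bump of width $v$} is a smooth function $\psi$ supported in a subinterval of $I$ of length $v$, with $\psi^{(j)}=O(v^{-1-j})$ for $0\le j\le2n$. It is \emph{normalized} if $\psi\ge0$ and $\hat\psi(0)=1$.
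\end{definition}

Rescaling one fixed function shows that every open subinterval of $I$ of length $v$ supports a normalized bump of width $v$. If such intervals shrink to a point $t$, then $\hat\psi(l)\to P_l(t)$ for every $l$.

\begin{lemma}\label{lem:bump}
A bump of width $v$ satisfies $\hat\psi(l)=O\bigl((1+l)^{1-n/2}(1+lv)^{-2n}\bigr)$.
\end{lemma}

\begin{proof}
The operator $\mathcal D=(1-t^2)\partial_t^2-(n-1)t\,\partial_t$ is symmetric with respect to $\mu_n$, and $\mathcal DP_l=-l(l+n-2)P_l$. Since $\mathcal D^j\psi=O(v^{-1-2j})$, estimate~\eqref{eq:decay} gives $l^{2j}\hat\psi(l)=O\bigl(v^{-2j}(1+l)^{1-n/2}\bigr)$. Combine the cases $j=0$ and $j=n$.
\end{proof}

Fix a smooth function $\chi\ge0$ with $\chi(0)>0$ that vanishes on $[1/4,\infty)$. For $0<\rho\le1$, let $\beta_\rho(\ip xy)$ be the multiple of $\chi(|x-y|^2/\rho^2)$ with $\hat\beta_\rho(0)=1$, and put $\kappa_\rho:=\beta_\rho*\beta_\rho$. The kernel $\kappa_\rho(\ip xy)$ is nonnegative and vanishes for $|x-y|\ge\rho$. Its derivatives of order $j\ge0$ with respect to $x$ are $O_j(\rho^{-d-j})$. By~\eqref{eq:near1}, $\hat\beta_\rho(l)\ge7/8$ for $l\le1/\rho$. Hence
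\begin{equation}\label{eq:kappa}
 0\le\hat\kappa_\rho(l)\le\hat\kappa_\rho(0)=1\ \text{ for all }l,
 \qquad \hat\kappa_\rho(l)\ge\tfrac12\ \text{ for }l\le1/\rho.
\end{equation}

\begin{lemma}[Majorant]\label{lem:K}
Let $\psi$ be a bump of width $v$, let $l_0\ge0$, and let $0<r\le1$. There is a positive definite function $K\ge0$ such that $\hat K(l)\ge|\hat\psi(l)|$ for $l\ge l_0$, $K(\ip xy)=0$ for $|x-y|\ge r$, and
\begin{equation}\label{eq:K}
 K(\ip xy)=O\bigl((1+l_0)^{1-n/2}r^{-d}+(v+|x-y|)^{-n/2}\bigr),
\end{equation}
uniformly in $v$, $l_0$, and $r$.
\end{lemma}

\begin{proof}
Put $\rho_j:=2^{-j}r$, and let $K$ be a sufficiently large constant multiple of
\[
 (1+l_0)^{1-n/2}\kappa_r+\sum_{j\ge1}\rho_j^{\,n/2-1}(1+v/\rho_j)^{-2n}\kappa_{\rho_j}.
\]
By Lemma~\ref{lem:bump} and~\eqref{eq:kappa}, the first term provides the required inequality for $l_0\le l\le1/r$, and the $j$th summand provides it for $1/(2\rho_j)<l\le1/\rho_j$. The $j$th summand is $O\bigl(\rho_j^{-n/2}(1+v/\rho_j)^{-2n}\bigr)$ and vanishes unless $\rho_j>|x-y|$. Summing the geometric series over $\rho_j\ge v$ and over $\rho_j<v$ gives uniform convergence and~\eqref{eq:K}.
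\end{proof}

If $C$ is $(a,b)$-avoiding and $\psi$ is supported in $(a,b)$, then $\sum_{x,y\in C}\psi(\ip xy)=0$. Applying~\eqref{eq:moments} to $\psi$ and to $K$, we obtain
\begin{equation}\label{eq:key}
 \Bigl|\sum_{l<l_0}r_l\hat\psi(l)M_l(C)\Bigr|
 \le\sum_{l\ge l_0}r_l|\hat\psi(l)|M_l(C)\le\sum_{x,y\in C}K(\ip xy).
\end{equation}

\section{Maximal codes with a wide gap}

A code avoiding a wide gap turns out to lie, up to a few points, in a set that avoids a fixed neighborhood of $J$.

\begin{proposition}\label{prop:container}
Suppose that the gap is wide. Every sequence of $(a,b)$-avoiding $s$-codes $C$ has a subsequence with the following property. For each $\eps>0$ there is a compact $J$-avoiding set $V$ with $\sigma(V)>0$ such that $\limsup\theta^d|C\setminus V|\le\eps$.
\end{proposition}

\begin{proof}
A cap of radius $r\ge\theta$ contains $O((r/\theta)^d)$ points of $C$. Hence, along a subsequence, the measures $\theta^d\sum_{x\in C}\delta_x$ converge weakly to a measure $\nu=g\sigma$ with a bounded density $g\ge0$. The number $r_lM_l(\nu)$ is the squared norm of the projection of $g$ onto the harmonics of degree $l$. Therefore the series $G:=\sum_lr_lM_l(\nu)P_l$ converges absolutely, and
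\begin{equation}\label{eq:G}
 G(\ip xy)=\int_{SO(n)}g(Ux)g(Uy)\,dU\qquad\text{for all }x,y\in\Sph.
\end{equation}
Indeed, \eqref{eq:G} holds for polynomials $g$ by Schur orthogonality, and both sides are continuous in $g\in L^2(\sigma)$.

Fix $t\in J$ and put $v:=\min\{w,\theta\}$. Since the gap is wide and $n/2<d$, we have $\theta^dv^{-n/2}\to0$. Choose normalized bumps of width $v$ whose supports lie in $(a,b)$ and shrink to $t$. Apply~\eqref{eq:key} with $r=\theta$, so that only the terms $x=y$ remain on its right-hand side. As $|C|=O(\theta^{-d})$, we get
\[
 \Bigl|\sum_{l<l_0}r_l\hat\psi(l)\,\theta^{2d}M_l(C)\Bigr|
 \le\theta^{2d}|C|K(1)=O\bigl((1+l_0)^{1-n/2}+\theta^dv^{-n/2}\bigr).
\]
Passing to the limit along the subsequence, and then letting $l_0\to\infty$, gives $G(t)=0$.

We now argue as in~\cite{DP}. Let $F$ be the set of Lebesgue density points of $\{g>0\}$, so that $\nu$ is concentrated on $F$. Let $x,y\in F$, and let $U$ be uniformly distributed among the rotations within $\eta$ of the identity in the operator norm. The distribution of $Ux$ is supported in the cap of radius $\eta$ about $x$ and has density $O(\eta^{-d})$, and likewise for $y$. Thus $g(Ux)g(Uy)>0$ with probability tending to $1$ as $\eta\to0$. By~\eqref{eq:G}, $G(\ip xy)>0$. Hence $F$ is $J$-avoiding.

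If $\nu=0$, let $V$ be a small cap. Otherwise choose a nonempty compact set $F'\subset F$ with $\nu(\Sph\setminus F')\le\eps$. By compactness, a small closed neighborhood $V$ of $F'$ is still $J$-avoiding. Weak convergence gives $\limsup\theta^d|C\setminus V|\le\nu(\Sph\setminus\operatorname{int}V)\le\eps$.
\end{proof}

\begin{theorem}\label{thm:wide}
Assume~\eqref{eq:regime}. If the gap is wide, then
\[
 \frac{\A(n,s;a,b)}{\A(n,s)}\longrightarrow m_n(J),
 \qquad\text{that is,}\qquad \theta^d\A(n,s;a,b)\longrightarrow c_n\,m_n(J).
\]
If, in addition, \textup{(H1)} and \textup{(H2)} hold, then $\A(n,s;a,b)\le(m_n(J)+o(1))L^{a,b}(n,s)$.
\end{theorem}

\begin{proof}
A compact $J$-avoiding set $V$ avoids a neighborhood of $J$, so it eventually avoids $(a,b)$. By Theorem~\ref{thm:known}(i), $\liminf\theta^d\A(n,s;a,b)\ge c_n\sigma(V)$. By inner regularity, $\sigma(V)$ can be taken arbitrarily close to $m_n(J)$.

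Conversely, take maximal avoiding codes along a subsequence realizing the upper limit. Proposition~\ref{prop:container} and Theorem~\ref{thm:known}(i) bound that limit by $c_n\sigma(V)+\eps\le c_nm_n(J)+\eps$ for every $\eps>0$. The last assertion follows from $\A(n,s)\le L(n,s)$ and Theorem~\ref{thm:lev}.
\end{proof}

\section{Two constructions of codes with a narrow gap}

We construct avoiding sets so dense that most points of any code can be moved into them at a negligible cost.

\subsection{Gaps at orthogonality}

\begin{lemma}\label{lem:odd}
For every $\eps>0$ there is $B$ with the following property. For all sufficiently small $v>0$ there is a finite set $Z\subset\Sph$ such that $|\ip xy|\ge v$ for all $x,y\in Z$, and the caps of radius $Bv^{n/(2d)}$ centered in $Z$ cover measure at least $1-\eps$.
\end{lemma}

\begin{proof}
Put $R:=v^{-1/2}$ and
\[
 Z:=\{u/|u|:\ u\in e_1+2\Z^n,\ |u|\le R\}.
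\]
Any two vectors of $e_1+2\Z^n$ have an odd inner product, so $|\ip xy|\ge R^{-2}=v$ on $Z$.

For $z\in\Sph$ and $0<h<1<H$, consider the cylinder
\[
 T_z:=\{u\in\R^n:\ |\ip uz|\le H,\ |u-\ip uz z|\le h\}.
\]
A nonzero integer vector $u$ can lie in $T_z$ only if $|u|\le2H$, and then it does so for a set of $z$ of measure $O((h/|u|)^d)$. Summing over $u$, we see that $T_z\cap\Z^n=\{0\}$ outside a set of measure $O(Hh^d)$. Prescribe the product $Hh^d=\eta$, where $\eta=\eta(\eps)$ is so small that this measure is at most $\eps$. Then $X:=2^n/\operatorname{vol}T_z$ depends only on $n$ and $\eps$. We take $H:=R/(4nX)$, so that $h=O_\eps(R^{-1/d})$.

Suppose that $T_z\cap\Z^n=\{0\}$. All successive minima of $T_z$ are then at least $1$, and their product is at most $X$ by Minkowski's second theorem~\cite{Cas}. Hence $XT_z$ contains $n$ linearly independent integer vectors. It follows that every translate of $nXT_z$ meets every coset of $2\Z^n$. Choose
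\[
 u\in(e_1+2\Z^n)\cap\bigl(\tfrac R2z+nXT_z\bigr).
\]
Then $R/4\le\ip uz\le3R/4$, and the component of $u$ orthogonal to $z$ has length at most $nXh$. For large $R$ we conclude that $|u|\le R$ and
\[
 \bigl|u/|u|-z\bigr|\le4nXh/R=O_\eps(R^{-n/d})=O_\eps(v^{n/(2d)}).\qedhere
\]
\end{proof}

\subsection{Gaps at an arbitrary position}

\begin{lemma}\label{lem:shell}
For every $\eps>0$ there is $B$ with the following property. For all sufficiently small $v>0$ and all $t\in I$ there is a finite set $Z\subset\Sph$ such that $|\ip xy-t|\ge v$ for all $x,y\in Z$, and the caps of radius $Bv^{1/2}$ centered in $Z$ cover measure at least $1-\eps$.
\end{lemma}

\begin{proof}
Put $R:=1/(3\sqrt v)$ and
\[
 S:=\bigl\{u\in\R^n:\ R\le|u|\le R+\tfrac14,\ \ (1-t)|u|^2\in[\tfrac3{16},\tfrac5{16}]+\Z\bigr\}.
\]
Let $\Gamma$ be any congruent copy of $\Z^n$, and let $Z$ be the radial projection of $\Gamma\cap S$ onto $\Sph$. For $u,u'\in\Gamma\cap S$,
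\[
 2\ip u{u'}-2t|u||u'|=(1-t)(|u|^2+|u'|^2)+t(|u|-|u'|)^2-|u-u'|^2 .
\]
On the right, the first term lies in $[3/8,5/8]+\Z$, the second has modulus at most $1/16$, and the third is an integer. Thus the left-hand side has modulus at least $5/16$. For large $R$ this gives $|\ip xy-t|\ge\frac5{32}(R+\frac14)^{-2}\ge v$ on $Z$.

Now take $\Gamma=U(\Z^n+y)$, with $U\in SO(n)$ and $y\in[0,1)^n$ uniform and independent. By Fubini's theorem, it suffices to show that for each $z\in\Sph$, with probability at least $1-\eps$, the set $\Gamma\cap S$ has a point within $O_\eps(1)$ of $Rz$. The law of $\Gamma$ is translation invariant, so we may write its points as $u_\xi=Rz+U(\xi+y)$, $\xi\in\Z^n$. With the uniformly distributed vector $\omega:=U^{-1}z$, we have
\begin{equation}\label{eq:norm}
 |u_\xi|^2=R^2+2R\ip\omega{\xi+y}+|\xi+y|^2 .
\end{equation}

Fix an integer $q\ge21/\eps$. For almost every $\omega$, the numbers $\ip\omega\xi$, $\xi\in\Z^n$, are dense in $\R$. Hence there is $X=X(\eps)$ such that, with probability at least $1-\eps/3$, at least $q$ vectors $\xi$ with $|\xi|\le X$ satisfy $0<\ip\omega{\xi+y}<1/8$. For large $R$, these vectors satisfy $R\le|u_\xi|\le R+1/4$. Split this event into finitely many events $Y$ according to the first $q$ such vectors in a fixed ordering of $\Z^n$. As sets of pairs $(\omega,y)$, the events $Y$ do not depend on $R$, $t$, or $z$.

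Fix $Y$ of positive probability, two distinct vectors $\xi,\xi'$ among its $q$ vectors, and $(j,j')\in\Z^2\setminus\{0\}$. For almost every $y$, the vector $\zeta:=j(\xi+y)+j'(\xi'+y)$ is nonzero, so $\ip\omega\zeta$ has an absolutely continuous distribution. By~\eqref{eq:norm}, the Riemann--Lebesgue lemma in $\omega$, and dominated convergence in $y$,
\[
 \int_Y\exp\Bigl(2\pi i(1-t)\bigl(j|u_\xi|^2+j'|u_{\xi'}|^2\bigr)\Bigr)\,d\sigma(\omega)\,dy\longrightarrow0
\]
as $(1-t)R\to\infty$, and so uniformly in $t\in I$. By Weyl's criterion, conditionally on $Y$, the $q$ numbers $(1-t)|u_\xi|^2$ modulo $1$ are asymptotically uniform and pairwise independent. The number of the corresponding points $u_\xi$ lying in $S$ therefore has mean $q/8+o(1)$ and variance $7q/64+o(1)$. By Chebyshev's inequality, it is zero with conditional probability at most $7/q+o(1)\le\eps/3+o(1)$. The total probability of failure is less than $\eps$ for large $R$.
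\end{proof}

\subsection{Rounding a maximal code}

We consider the following two conditions, each of which implies that the gap is narrow.
\begin{enumerate}[label=\textup{(C\arabic*)},leftmargin=3em]
\item $\max\{|a|,|b|\}=o(\theta^{2-2/n})$;
\item $b-a=o(\theta^2)$.
\end{enumerate}

\begin{lemma}\label{lem:round}
Assume \textup{(C1)} or \textup{(C2)}, and fix $\eps>0$. Eventually there is an $(a,b)$-avoiding set $Z$ such that every code $C$ has a rotated copy with at least $(1-\eps)|C|$ points within distance $\eps\theta$ of $Z$.
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:odd} with $v=\max\{|a|,|b|\}$, or Lemma~\ref{lem:shell} with $v=w$ and $t=(a+b)/2$. In both cases the radius of the caps is $o(\theta)$. Under a uniformly random rotation, the expected number of points of $C$ in their union is at least $(1-\eps)|C|$.
\end{proof}

\begin{theorem}\label{thm:narrow}
Assume~\eqref{eq:regime}. If \textup{(C1)} or \textup{(C2)} holds, then $\A(n,s;a,b)/\A(n,s)\to1$.
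\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:round} to a largest $(1+2\eps)\theta$-separated code. Replace each point within $\eps\theta$ of $Z$ by a nearest point of $Z$, and discard the other points. The result is an $(a,b)$-avoiding $s$-code. By Theorem~\ref{thm:known}(i), it has at least $(1-\eps-o(1))(1+2\eps)^{-d}\A(n,s)$ points. Let $\eps\to0$.
\end{proof}

\section{The full linear program: the threshold at every position}

Write $\Lambda[\theta]:=\Lambda(n,1-\theta^2/2)$. We first check that a small relative change of $\theta$ has little effect on this quantity. The proof uses an averaging in the spirit of Cohn and Zhao~\cite{CZ}.

\begin{lemma}\label{lem:regular}
For $0<\theta\le\tau<1$ we have $\Lambda[(1+\tau)\theta]\ge\sigma(V_\tau)\Lambda[\theta]$, where
\[
 V_\tau:=\{(x',x_n)\in\Sph:\ |x'|\le1-\tau\}.
\]
\end{lemma}

\begin{proof}
The set $V:=V_\tau$ consists of two caps. Let $\Phi:V\to\Sph$ multiply $x'$ by $1+\tau$ and preserve the sign of $x_n$. Within either cap, $\Phi$ multiplies differences of the numbers $x_n^2$ by $(1+\tau)^2$ and does not increase $|x_n|$. Hence it multiplies distances by at least $1+\tau$. The images of the two caps are at distance at least $2\tau\ge(1+\tau)\theta$.

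If $f$ is feasible for $\Lambda[(1+\tau)\theta]$, put
\[
 g(\ip xy):=\int_{\{U\in SO(n):\ Ux,\,Uy\in V\}}f\bigl(\ip{\Phi(Ux)}{\Phi(Uy)}\bigr)\,dU .
\]
This kernel is continuous, positive semidefinite, and nonpositive for $|x-y|\ge\theta$. Moreover, $g(1)=\sigma(V)f(1)$, and $g_0\ge\sigma(V)^2f_0$ because $f-f_0$ is positive definite.
\end{proof}

For $t\in(-1,1)$ put $p(t):=-\min_lP_l(t)\in(0,1)$ and $\vartheta_n(t):=p(t)/(1+p(t))<1/2$. This is the normalized theta number of Bachoc, Nebe, Oliveira, and Vallentin~\cite{BNOV}, who proved that $m_n(\{t\})\le\vartheta_n(t)$. Since $p(0)=-P_2(0)=1/(n-1)$, we have $\vartheta_n(0)=1/n$.

\begin{theorem}\label{thm:LP}
Assume~\eqref{eq:regime} with $J=\{t\}$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.5em]
\item If the gap is wide, then $\limsup\Lambda(n,s;a,b)/\Lambda(n,s)\le\vartheta_n(t)$. If, in addition, $t=0$ and $n\le5$, the ratio tends to $1/n$.
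\item If the gap is narrow, then $\Lambda(n,s;a,b)/\Lambda(n,s)\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
For part~(a), fix $\eps\in(0,1)$ and $l_0\ge1$. Let $g$ be feasible for $\Lambda(n,s)$, with $g_0=1$ and $g(1)\le(1+\eps)\Lambda(n,s)$. Since $\A(n,s)\le\Lambda(n,s)\le\kappa_\theta(1)$, the value $g(1)$ has order $\theta^{-d}$. We have $g\le0$ on $[-1,s]$ and $g\le g(1)$ everywhere, so~\eqref{eq:near1} gives
\[
 \hat g(l)=1-\int g\,(1-P_l)\,d\mu_n\ge1-g(1)\,\mu_n([s,1])\,l^2(1-s)=1-O(l^2\theta^2).
\]
Let $\psi$ be a normalized bump of width $w$ supported in $(a,b)$, and take $K$ from Lemma~\ref{lem:K} with $r=\theta$. Put
\[
 f:=g+\frac{1-\eps}{p(t)}(\psi+K).
\]
Then $f\le0$ on $[-1,s]\setminus(a,b)$, and $\hat f(l)\ge0$ for $l\ge l_0$. For $l<l_0$ we have $\hat\psi(l)\to P_l(t)\ge-p(t)$, so $\hat f(l)\ge\eps-o(1)$. Thus $f$ is eventually feasible. Moreover,
\[
 f_0\ge1+\frac{1-\eps}{p(t)},\qquad
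 f(1)=g(1)\Bigl(1+O_t\bigl(l_0^{1-n/2}+\theta^dw^{-n/2}\bigr)\Bigr).
\]
Taking the upper limit, and then letting $l_0\to\infty$ and $\eps\to0$, proves the first assertion.

Now let $t=0$ and $n\le5$, and put $v:=\max\{|a|,|b|\}$. Fix a smooth function $\chi_0$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Then $\psi(u):=v^{-3}u^2\chi_0(u/v)$ is a bump of width $4v$. Take $K$ with $l_0=0$ and $r=1$, and set
\[
 \varphi(u):=u^2+v^3\bigl(K(u)-\psi(u)\bigr).
\]
This function is nonnegative and positive definite, and it vanishes on $(a,b)$. Also $\varphi_0\ge1/n$ and $\varphi(1)=1+O(v^{3-n/2})\to1$. If $f$ is feasible for $\Lambda(n,s;a,b)$, then $f\varphi$ is feasible for $\Lambda(n,s)$ by the Schur product theorem, and $(f\varphi)_0\ge f_0\varphi_0$. Hence $\Lambda(n,s)\le(n+o(1))\Lambda(n,s;a,b)$.

For part~(b), fix $\tau\in(0,1)$ and put $\rho:=\tau\theta$; implied constants may now depend on $\tau$. Eventually $w\le\theta^{4/3}\le\rho$. Put $t_*:=(a+b)/2$ and $s':=1-(\theta+\rho)^2/2$. Let $f$ be a polynomial feasible for $\Lambda(n,s;a,b)$. We show that smoothing $f$ almost removes its positive part in the gap.

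Fix $x\in\Sph$, and define $\varphi_u(\ip xz)$ as the mean of $\kappa_\rho(\ip yz)$ over all $y\in\Sph$ with $\ip xy=u$. Then
\[
 (f*\kappa_\rho)(u)=\int f\varphi_u\,d\mu_n .
\]
The function $\varphi_u$ is nonnegative and vanishes outside $[u-\rho,u+\rho]$. If $u\le s'$, it also vanishes on $(s,1]$. Hence
\begin{equation}\label{eq:far}
 (f*\kappa_\rho)(u)\le0\qquad\text{if }u\le s'\text{ and }|u-t_*|\ge2\rho.
\end{equation}
Let $|u-t_*|<2\rho$. Only a proportion $O(\rho^{d-1})$ of the points $y$ in the mean lie within $\rho$ of a given $z$. The derivative bounds for $\kappa_\rho$ therefore give $\varphi_u^{(j)}=O(\rho^{-1-j})$ for $j\le2n$.

Fix a bounded, compactly supported function $\eta_0\le1$ on $\R$ that equals $1$ on $[-1/2,1/2]$ and is orthogonal to all polynomials of degree less than $2n$. To obtain one, add to the indicator of $[-1/2,1/2]$ the restriction to $[X,2X]$ of the polynomial of degree less than $2n$ that cancels its first $2n$ moments. By scaling, this polynomial is $O(1/X)$ on $[X,2X]$, so any large $X$ will do.

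Put $\eta(\cdot):=\eta_0((\cdot-t_*)/w)$. Apply Taylor's formula at $t_*$ to the product of $\varphi_uP_l$ and the density of $\mu_n$. By~\eqref{eq:decay},
\[
 \int\eta\varphi_uP_l\,d\mu_n
 =O\Bigl(\frac w\rho\,(1+l)^{1-n/2}\min\bigl\{1,(wl+w/\rho)^{2n}\bigr\}\Bigr)
 =O\Bigl(\frac{w^{n/2}}\rho\Bigr)
\]
uniformly in $l$. Indeed, for $l\ge1/\rho$ the minimum is at most $(2wl)^{n/2-1}$. For $l<1/\rho$ it is $O((w/\theta)^{2n})=O(w^{n/2})$, because $w/\theta\le w^{1/4}$. Now $f(1-\eta)\le0$ on $[-1,s]$, and the Gegenbauer coefficients of $f$ are nonnegative with sum $f(1)$. Consequently, for a constant $B$ independent of $f$,
\begin{equation}\label{eq:close}
 (f*\kappa_\rho)(u)\le\int f\eta\varphi_u\,d\mu_n\le Bf(1)\frac{w^{n/2}}\rho
 \qquad\text{if }|u-t_*|<2\rho.
\end{equation}

Choose a nonnegative bump $\psi$ of width $6\rho$ with $\psi\ge1/\rho$ on $[t_*-2\rho,t_*+2\rho]$. Take $K$ with $l_0=0$ and $r=\theta$, so that $K(1)=O(\theta^{-d})$. The function
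\[
 g:=f*\kappa_\rho+Bf(1)w^{n/2}(K-\psi)
\]
is positive definite, and it is nonpositive on $[-1,s']$ by~\eqref{eq:far} and~\eqref{eq:close}. By~\eqref{eq:kappa}, $g_0\ge f_0$ and $g(1)\le f(1)\bigl(1+O(w^{n/2}\theta^{-d})\bigr)$. Together with Lemma~\ref{lem:regular}, this gives
\[
 \sigma(V_\tau)\Lambda(n,s)\le\Lambda[(1+\tau)\theta]\le(1+o(1))\Lambda(n,s;a,b).
\]
Since $\sigma(V_\tau)\to1$ as $\tau\to0$ and $\Lambda(n,s;a,b)\le\Lambda(n,s)$, the proof is complete.
\end{proof}

\section{Riesz energy of avoiding codes}

In this section no separation is imposed on the codes. We let $N\to\infty$, keep the assumptions of~\eqref{eq:regime} on $n$, $a$, and $b$, and put $\theta:=N^{-1/d}$. Thus the gap is wide if $wN^{2/n}\to\infty$. Condition (C1) reads $\max\{|a|,|b|\}=o(N^{-2/n})$, and (C2) reads $w=o(N^{-2/d})$.

\begin{theorem}\label{thm:energy}
Fix $\gamma>0$ with $\gamma\ne d$, and put $\mathcal R:=\E_\gamma(n,N;a,b)/\E_\gamma(n,N)$.
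\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.5em]
\item If the gap is wide and $\gamma>d$, then $\mathcal R\to m_n(J)^{-\gamma/d}$.
\item If the gap is wide and $n/2<\gamma<d$, then $\liminf\mathcal R>1$.
\item If \textup{(C1)} or \textup{(C2)} holds, then $\mathcal R\to1$.
\item If $J=\{0\}$ and $\gamma<n/2$, or if $J$ is any single point and $\gamma<d/2$, then $\mathcal R\to1$, however slowly the gap shrinks.
\end{enumerate}
\end{theorem}

\begin{proof}
In parts (a) and (b), we pass to a subsequence realizing $\liminf\mathcal R$ when proving the lower bounds, and choose avoiding codes $C$ with $E_\gamma(C)\sim\E_\gamma(n,N;a,b)$.

For part~(a), Theorem~\ref{thm:known}(ii) applied to compact $J$-avoiding sets gives $\limsup\mathcal R\le m_n(J)^{-\gamma/d}$. In particular, $E_\gamma(C)=O(N^{1+\gamma/d})$. Hence only $O(c^\gamma N)$ points of $C$ have another point of $C$ within distance $c\theta$. Given $\eps>0$, fix $c$ so that there are at most $\eps N$ such points, and delete them. The remaining code is $c\theta$-separated, and the gap is wide relative to $c\theta$. By Proposition~\ref{prop:container}, along a further subsequence, at least $(1-2\eps)N$ points of $C$ lie in a fixed compact $J$-avoiding set. Theorem~\ref{thm:known}(ii) now gives $\liminf\mathcal R\ge(1-2\eps)^{1+\gamma/d}m_n(J)^{-\gamma/d}$.

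For part~(b), placing all points in a fixed small cap shows that $E_\gamma(C)=O(N^2)$. We may assume that $N^{-1}\sum_{x\in C}\delta_x$ converges weakly to a probability measure $\nu$. Fix $t\in J$, put $v:=\min\{w,\theta\}$, and choose bumps as in Proposition~\ref{prop:container}. Use~\eqref{eq:key} with $l_0\ge1$ and $r=1/l_0$. For $0<|x-y|<r$, estimate~\eqref{eq:K} gives
\[
 K(\ip xy)=O(|x-y|^{-n/2})=O\bigl(l_0^{n/2-\gamma}|x-y|^{-\gamma}\bigr).
\]
For fixed $l_0$, the terms $x=y$ contribute $O(N(l_0^{n/2}+v^{-n/2}))=o(N^2)$. Dividing~\eqref{eq:key} by $N^2$ and passing to the limit, we obtain
\[
 \sum_{l<l_0}r_lP_l(t)M_l(\nu)=O\bigl(l_0^{n/2-\gamma}\bigr).
\]
For $\nu=\sigma$ the left-hand side equals $1$ for every $l_0$, so $\nu\ne\sigma$. Truncating the potential shows that $\liminf N^{-2}E_\gamma(C)\ge\iint|x-y|^{-\gamma}\,d\nu\,d\nu$, and this exceeds $W_\gamma$ by Theorem~\ref{thm:known}(iii).

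For part~(c), note that there are $N$-point codes of energy $(1+o(1))\E_\gamma(n,N)$ with separation of order $N^{-1/d}$. For $\gamma>d$ we take the minimizers. For $\gamma<d$ we take codes of maximal separation. They are asymptotically uniformly distributed by Theorem~\ref{thm:known}(i), and their pairs at distance less than $r$ contribute $O(r^{d-\gamma}N^2)$, so their energy is $(W_\gamma+o(1))N^2$.

Apply Lemma~\ref{lem:round}, with a small $\eps$, to such a code with $\lceil N/(1-\eps)\rceil$ points. Move $N$ of its points into $Z$, each by at most $\eps\theta$, and discard the others. Every distance is multiplied by $1+O(\eps)$, so $1\le\mathcal R\le1+O(\eps)+o(1)$. This proves (c). The codes obtained still have separation of order $N^{-1/d}$, uniformly in small $\eps$.

For part~(d), in the first case put $t_*:=0$ and $v:=\max\{|a|,|b|,1/\log N\}$, and fix $\gamma<\gamma'<n/2$. In the second case put $t_*:=(a+b)/2$ and $v:=\max\{w,1/\log N\}$, and fix $\gamma<\gamma'<d/2$. Let $N_0:=\lfloor v^{-\gamma'}\rfloor$, so that $N_0\to\infty$ and $q:=\lceil N/N_0\rceil\to\infty$. For $N_0$ points, the gap $(t_*-3v,t_*+3v)$ satisfies (C1) or (C2), respectively. By the proof of (c), it is avoided by a code $C_0$ with $N_0$ points, energy $(W_\gamma+o(1))N_0^2$, and separation of order $N_0^{-1/d}$. Note that $v=o(N_0^{-1/d})$.

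Replace each point of $C_0$ by $q$ points in the cap of radius $v$ about it. Averaging over independent uniform points shows that each cluster can be chosen with energy $O(q^2v^{-\gamma})$. Inner products change by at most $2v$, so the new code avoids $(a,b)$. It has at least $N$ points, and its energy is
\[
 (1+o(1))q^2E_\gamma(C_0)+O(N_0q^2v^{-\gamma})
 =\bigl(W_\gamma+o(1)+O(v^{\gamma'-\gamma})\bigr)N^2 .
\]
Deleting the surplus points completes the proof.
\end{proof}

By Corollary~\ref{cor:ULB} and part~(b), for wide gaps and $n/2<\gamma<d$, the ULB of~\cite{BCDG} with $k\to\infty$ falls short of the minimal energy already in the leading term.

\section{Two examples and the remaining cases}

Let $a=-b$, with $b\to0$ and $s\to1$. Two opposite open caps of angular radius $\pi/4$ contain no orthogonal pair. According to the recent preprint~\cite{IGPBF}, which proves Kalai's double cap conjecture, their measure equals $m_n(\{0\})$ for every $n\ge3$. We use this result only to evaluate the wide-gap constants in the two examples below.

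\subsection{The sphere \texorpdfstring{$\mathbb S^2$}{S2}}
The hexagonal packing gives $c_3=8\pi/\sqrt3$, and the double cap has measure $1-1/\sqrt2$. By Theorems~\ref{thm:wide} and~\ref{thm:narrow},
\[
 (2-2s)\,\A(3,s;-b,b)\longrightarrow
 \begin{cases}
 \dfrac{8\pi}{\sqrt3}\approx14.51, & b/(1-s)^{2/3}\to0,\\[8pt]
 \dfrac{8\pi}{\sqrt3}\Bigl(1-\dfrac1{\sqrt2}\Bigr)\approx4.25, & b/(1-s)^{2/3}\to\infty.
 \end{cases}
\]
In the second range, the Levenshtein-type bound, where it applies, is asymptotically no better than the classical one. The gap multiplies the optimum of the full linear program by $1/3$, and the maximal cardinality by $1-1/\sqrt2\approx0.293$.

\subsection{The sphere \texorpdfstring{$\mathbb S^3$}{S3}}
The Kepler conjecture, proved by Hales~\cite{Hal}, gives $c_4=2\sqrt2\,\pi^2$, and the double cap has measure $1/2-1/\pi$. Hence
\[
 (2-2s)^{3/2}\A(4,s;-b,b)\longrightarrow
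 \begin{cases}
 2\sqrt2\,\pi^2, & b/(1-s)^{3/4}\to0,\\[2pt]
 \sqrt2\,\pi(\pi-2), & b/(1-s)^{3/4}\to\infty.
 \end{cases}
\]

\subsection{Remaining cases}
For a gap shrinking to $t\ne0$, we have not determined the asymptotics of $\A(n,s;a,b)$ when $b-a$ lies between the orders $1-s$ and $(1-s)^{1-1/n}$. By Theorem~\ref{thm:LP}(b), the linear program cannot detect a narrow gap in this range. We also leave open gaps of exactly the critical order, the Riesz exponents $\gamma=n/2$ and $\gamma=d$ for wide gaps, the range $d/2\le\gamma<n/2$ away from orthogonality, and the value of the lower limit in Theorem~\ref{thm:energy}(b).

\end{document}
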